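# THE ANARCHY OF POWER SAMPLING: EVERY SCALING CURVE IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power sampling spends inference-time computation to approximate a sharpened distribution over complete responses. For sampling importance resampling, each additional candidate improves the approximation, even when it lowers accuracy (Anonymous, 2026). We ask which laws relate computation, fidelity and accuracy for the samplers used in practice, Power-SMC and blockwise Metropolis–Hastings. We prove that only the trivial law holds. Prescribe an accuracy and a total variation error for both samplers at finitely many budgets, with at least three particles for Power-SMC. If each accuracy differs from that of the power distribution by at most the prescribed error, then a single language model produces the whole table to any precision. For SMC with multinomial resampling at every token, we realize every convergent curve at all particle counts simultaneously, using nearly constant weights. At doubling budgets, arbitrary behavior persists up to a particle count proportional to the response length, which matches the classical error bound.

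## 1 INTRODUCTION

Power sampling improves the reasoning of a base model without training. It targets the distribution proportional to $p(y)^\alpha$ over complete responses (Karan & Du, 2026). Exact sampling is expensive, so practical algorithms have a budget: the number of Metropolis–Hastings (MH) updates per block, or the number of particles in sequential Monte Carlo (SMC) (Azizi et al., 2026).

A larger budget is usually taken to mean a more faithful sampler. Anonymous (2026) prove this for sampling importance resampling (SIR), and use it to show that better fidelity can cause more failures. They leave open how MH updates and Power-SMC resampling affect fidelity and task performance. The question matters because fidelity is hard to measure, while budget and accuracy are easy to report.

We determine which combinations of fidelity and accuracy can occur. The main difficulty is fidelity. A sampler that is faithful at two budgets must give the *entire response* nearly the same law at both. A construction therefore cannot let the model collect evidence about the budget and then act on it, since that evidence would remain in the response. We instead make the biases caused by intermediate weights cancel at prescribed budgets and accumulate at the others.

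Our contributions are the following.

- For SMC with multinomial resampling at every token, convergence is the only constraint on the outputs as the particle count varies. Arbitrary values at the budgets $1,2,4,\dots,M$ require response length only $O(M)$. This order is optimal for the nearly flat models that we use (Section 5).
- For Power-SMC and blockwise MH, one model realizes any finite table of outputs. The result covers the adaptive resampling rule, systematic resampling and $\alpha$-ramping (Section 6.1).
- Consequently, the inequality $|\text{accuracy gap}|\le\mathsf{TV}$ describes the closure of the set of attainable fidelity and accuracy tables (Section 6.2).

## 2 RELATED WORK

**Analysis of power sampling.** Anonymous (2026) show that the total variation (TV) error of SIR decreases strictly with the number of candidates unless the weights are constant. Talwar et al. (2026) find empirically that MH and Power-SMC remain far from the power distribution at realistic budgets. Neither work determines how the outputs of these two algorithms can depend on the budget.

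**Error bounds for SMC.** The $O(T/N)$ bias bound for stable models with horizon $T$ and $N$ particles is classical (Del Moral, 2004). Zhu & Lu (2026) and Golowich et al. (2026) give guarantees for language models. The latter also show that SMC can need $\Omega(\sqrt T)$ particles with perfect value functions. Mismatched intermediate targets prevent even an ideal proposal from closing the SMC variational gap (Le et al., 2018), and it is well known that resampling can do harm. We go from individual bad examples to a description of all possible curves.

**Prescribed curves and weak selection.** Results of this type exist for GMRES (Greenbaum et al., 1996) and for generalization in linear regression (Chen et al., 2021). Our first-order calculations follow an idea from population genetics, which expresses fixation probabilities under weak selection through neutral coalescence (Rousset, 2003; Lessard & Ladret, 2007). The direction of selection is also known to depend on population size in some models (Raynes et al., 2018).

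## 3 PRELIMINARIES

### 3.1 THE POWER DISTRIBUTION

**Notation.** A language model $p$ has a finite vocabulary. In our models every response has length $T$, and its last token is an *answer* in $\{1,\dots,A\}$. Only prefixes of positive probability are considered. For $\alpha>1$ and a prefix $u$, let

$$z_\alpha(u)=\sum_v p(v|u)^\alpha,\qquad q(v|u)=\frac{p(v|u)^\alpha}{z_\alpha(u)},\qquad \rho(y)=\prod_t z_\alpha(y_{<t}).$$

The power distribution is $\pi_\alpha\propto p^\alpha=q\rho$. We write $Z(u)=\sum_y p(y|u)^\alpha$ for the sum over completions of $u$.

### 3.2 SAMPLING ALGORITHMS

**Power-SMC.** Each of $N$ particles draws its next token from $q(\cdot|u)$ and multiplies its weight by $z_\alpha(u)$. When $\mathrm{ESS}=(\sum_i w_i)^2/\sum_i w_i^2$ falls below $N/2$, the particles are resampled and their weights are reset. The output is selected according to the final weights. *Multinomial* resampling draws the $N$ parents independently. *Systematic* resampling locates the points $(\upsilon+i)/N$, $0\le i<N$, among the cumulative normalized weights, for a single uniform $\upsilon\in[0,1]$.

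**Bootstrap SMC.** This is the same algorithm with multinomial resampling after every token.

**MH-MCMC.** We use the blockwise algorithm of Karan & Du (2026), with block size $B\ge2$. It alternates between appending $B$ tokens from $q$ and making $n$ updates. An update keeps a prefix of uniformly random length in $\{0,\dots,|y|-1\}$ and regenerates the rest from $q$. The proposal $y'$ is accepted with probability $\min\{1,\rho(y')/\rho(y)\}$. The blockwise structure matters, since the TV error of a chain with one fixed target cannot increase.

### 3.3 REALIZING A TABLE

Let $i$ index samplers and budgets, with output distributions $\mu_i$. We include an index $\infty$ with $\mu_\infty=\pi_\alpha$. A model **$\varepsilon$-realizes** answer distributions $(\nu_i)$ if there are response distributions $\Gamma_1,\dots,\Gamma_A$, with $\Gamma_a$ supported on responses with answer $a$, such that

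$$\mathsf{TV}\Big(\mu_i,\sum_a\nu_i(a)\Gamma_a\Big)\le\varepsilon\qquad\text{for every }i.$$

The $\Gamma_a$ have disjoint supports and do not depend on $i$. Thus the answer under $\mu_i$ has a law within $\varepsilon$ of $\nu_i$, and the distances between complete responses satisfy

$$|\mathsf{TV}(\mu_i,\mu_j)-\mathsf{TV}(\nu_i,\nu_j)|\le2\varepsilon. \tag{1}$$

## 4 MOTIVATION: WHEN A SAMPLER COMMITS

Consider one binary choice, followed by tokens that only change its weight. Let $\delta S_t$ be its log-odds under the intermediate target after $t$ tokens, where $S_0=S_1$ describes the proposal. Lemma 7 shows that bootstrap SMC outputs the choice $1$ with probability

$$\frac12+\frac\delta4\,\mathbb E[S_{\zeta_N}]+O(\delta^2),\qquad \mathbb P(\zeta_N\ge t)=(1-1/N)^t. \tag{2}$$

To first order, the sampler reports the intermediate target at a random *commitment time* $\zeta_N$.

For example, take $S=(0,0,-3,4,0,0,\dots)$. The power distribution makes the choice uniformly, while $\mathbb E[S_{\zeta_N}]=\gamma^2(1-\gamma)(4\gamma-3)$ with $\gamma=1-1/N$.

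Table 1: First-order bias in the example.

| $N$ | 1 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $\mathbb E[S_{\zeta_N}]$ | $0$ | $-1/8$ | $-4/81$ | $0$ | $49/1024$ | $0$ |

Now repeat the choice $R/\delta^2$ times with long gaps, taking $R$ large and then $\delta$ small. Biases of order $\delta$ become detectable, and those of order $\delta^2$ do not. The sampler is nearly exact with one or four particles. Its TV error is close to $1$ with two, three or eight.

**Takeaway 1.** The budget determines which intermediate targets the output reflects.

## 5 SAMPLING FIDELITY AND PARTICLE COUNT: BOOTSTRAP SMC

### 5.1 MORE PARTICLES, ANY FIDELITY

Call a model **$\varepsilon$-flat** if both $z_\alpha(u)$ and $Z(u)$ vary by a factor of at most $1+\varepsilon$ among prefixes of each length. Its incremental weights are nearly constant, and every intermediate target is close to the corresponding marginal of $\pi_\alpha$. These are the conditions under which SMC is expected to work well.

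**Theorem 1.** *Fix $\alpha>1$, $A\ge2$, $\varepsilon\in(0,1)$ and $\Lambda\ge1$. There is a constant $C$, depending only on these parameters, with the following property. Let $M\ge1$ be an integer, and let answer distributions $\nu_1,\nu_2,\dots,\nu_\infty$ satisfy*

$$\mathsf{TV}(\nu_N,\nu_{N+1})\le\Lambda/N\quad(N\ge1),\qquad \nu_N=\nu_\infty\quad(N\ge M).$$

*Then an $\varepsilon$-flat model with four non-terminal tokens and length $T\le CM$ $\varepsilon$-realizes $(\nu_N)_{1\le N\le\infty}$ for bootstrap SMC.*

*In particular, every convergent sequence $\nu_N\to\nu_\infty$ is $\varepsilon$-realized by an $\varepsilon$-flat model of finite length.*

### 5.2 WHERE ARBITRARY BEHAVIOR ENDS

The following form of the classical bias bound gives a converse. We include its short proof.

**Proposition 2.** *Let $R_t$ be the ratio of the largest to the smallest value of $z_\alpha(y_{<t})Z(y_{1:t})$. Bootstrap SMC satisfies*

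$$\mathsf{TV}(\mu_N,\pi_\alpha)\le\frac1N\sum_{t=1}^T(R_t-1).$$

*For an $\varepsilon$-flat model with $\varepsilon\le1$, this is at most $3\varepsilon T/N$.*

Convergence is therefore necessary in Theorem 1. The length in that theorem is also of optimal order. Assign arbitrary distributions to the budgets $1,2,4,\dots,M$ and interpolate linearly in $\log N$. Then $\Lambda=2$ works, so $T=O(M)$ suffices. If $\nu_{M/2}$ and $\nu_M=\nu_\infty$ have disjoint supports, Proposition 2 forces $T\ge(1-2\varepsilon)M/(6\varepsilon)$ for every $\varepsilon$-flat realization.

**Takeaway 2.** Even for flat models, doubling the particle count can have any effect until the count is proportional to the response length.

## 6 PRACTICAL POWER SAMPLERS

### 6.1 ONE MODEL, ANY TABLE

Our main result treats both practical algorithms on the same model.

**Theorem 3.** *Fix $\alpha>1$, $A\ge2$, $B\ge2$, $M\ge3$ and $\varepsilon\in(0,1)$, and choose multinomial or systematic resampling. Assign an arbitrary answer distribution to each of the following:*

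- *Power-SMC with $N$ particles, for $3\le N\le M$;*
- *MH-MCMC with $n$ updates per block, for $1\le n\le M$;*
- *the power distribution $\pi_\alpha$.*

*A single language model $\varepsilon$-realizes all of them. This remains true if Power-SMC ramps its exponent over a fixed number of initial tokens, and if it checks the ESS only every $B'$ tokens for a divisor $B'$ of $B$.*

The condition $N\ge3$ cannot be dropped. For $N\le2$ the ESS rule never fires, so Power-SMC is SIR and $\mathsf{TV}(\mu_2,\pi_\alpha)\le\mathsf{TV}(\mu_1,\pi_\alpha)$ by Anonymous (2026).

The construction inserts rare, heavily penalized *fault* tokens. They force Power-SMC to resample, and they eventually stop MH from revising an old choice. They almost never appear in the output, so they leave no record of the budget. Each sampler then obeys an analogue of (2). We prove that the laws of the resulting commitment times are linearly independent, which lets us set every bias separately.

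### 6.2 FIDELITY AND TASK PERFORMANCE

Accuracy is the probability of a fixed set of correct answers. Hence $|\mathsf{Acc}(\mu_i)-\mathsf{Acc}(\pi_\alpha)|\le\mathsf{TV}(\mu_i,\pi_\alpha)$ for every model. There is no further constraint.

**Corollary 4** (Attainable tables)**.** *For the samplers of Theorem 3, let $a_\infty,a_i,d_i\in[0,1]$ satisfy $|a_i-a_\infty|\le d_i$. For every $\varepsilon>0$ there is a model with*

$$|\mathsf{Acc}(\pi_\alpha)-a_\infty|\le\varepsilon,\qquad|\mathsf{Acc}(\mu_i)-a_i|\le\varepsilon,\qquad|\mathsf{TV}(\mu_i,\pi_\alpha)-d_i|\le\varepsilon\quad\text{for all }i.$$

*The same holds for bootstrap SMC at all $N\ge1$, provided $d_N\to0$.*

For example, accuracy can rise at every tested budget while fidelity falls at every tested budget. Power-SMC can also be nearly exact at each prime $3\le N\le M$ and have TV error near $1$ at each composite $N\le M$, with nearly the same accuracy throughout. Appendix A contains the proofs.

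**Takeaway 3.** Without assumptions on the model, raising the budget of these samplers does not test the effect of better fidelity.

## 7 CONCLUSION

We characterized the fidelity and accuracy tables of Power-SMC and blockwise MH, and the entire scaling curves of bootstrap SMC. The monotonicity of SIR has no counterpart for these algorithms. Our models are constructed, and we make no claim that trained models behave this irregularly. The constant in Theorem 1 is large, and Theorem 3 gives no useful bound on length or vocabulary size. Finding the shortest models for Theorem 3, and checkable conditions that restore monotonicity, remains open.

## A PROOFS AND SUPPORTING CALCULATIONS

We write $\sigma(\theta)=e^\theta/(1+e^\theta)$. The map $\Phi_\theta(x)=xe^\theta/(1-x+xe^\theta)$ adds $\theta$ to the log-odds of $x$.

### A.1 FROM WEIGHTED TREES TO LANGUAGE MODELS

A *weighted tree* specifies, for each prefix $u$ over a finite *control* alphabet, a next-symbol law $q(\cdot|u)$ and a weight $g(u)>0$. Its last symbol is an answer, which is determined by the earlier symbols and has weight $1$. The samplers and the target are defined on a tree by using $g$ in place of $z_\alpha$.

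**Lemma 5.** *For every weighted tree there is a language model whose tokens before the answer are pairs (control, filler), with $z_\alpha(u)=\kappa_{|u|}g(u)$ for constants $\kappa_t>0$. Its power distribution and all its sampler outputs are obtained from those of the tree by attaching fillers through one common Markov kernel.*

*Proof.* Let $p_1(\cdot|u)\propto q(\cdot|u)^{1/\alpha}$, $z_1(u)=\sum_c p_1(c|u)^\alpha$ and $\kappa_t=\min_{|u|=t}z_1(u)/g(u)$. For distributions $p_2$ on $V$ fillers, $\sum p_2^\alpha$ takes every value in $[V^{1-\alpha},1]$. For large $V$ we can therefore choose $p_2(\cdot|u)$ with $\sum p_2^\alpha=\kappa_{|u|}g(u)/z_1(u)$.

Set $p=p_1\otimes p_2$, depending only on the control prefix, and emit the answer deterministically. The constants $\kappa_t$ cancel in all the algorithms. Fillers affect neither weights nor later controls. Given the control string of the output, they are therefore independent with laws proportional to $p_2^\alpha$. The same holds under $\pi_\alpha$. ∎

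The proof allows $V=2$ whenever $g/z_1$ varies by a factor of at most $2^{\alpha-1}$ at each length.

### A.2 FROM BIASED BITS TO ANSWERS

Choose $R$ and then $\eta>0$ such that

$$Ae^{-R/32}\le\varepsilon/5,\qquad \eta\sqrt{3A(R+1)}\le\varepsilon/5.$$

For $\delta\in(0,1]$, let $L=A\lceil R/\delta^2\rceil$. Under $P^a$, the bits $x_1,\dots,x_L$ are independent, with mean $1/2+\delta/4$ at positions congruent to $a$ modulo $A$ and mean $1/2$ elsewhere. The answer of a bit string is the residue class containing the most ones, with a fixed rule for ties. Let $\widetilde P^a$ be $P^a$ conditioned on answer $a$.

For a history $x\in\{0,1\}^{j-1}$ and $a_j\equiv j\pmod A$, define

$$f_x(i)=\frac{\nu_i(a_j)P^{a_j}(x)}{\sum_a\nu_i(a)P^a(x)}\in[0,1].$$

**Lemma 6.** *Suppose that a law $Q_i$ on $\{0,1\}^L$ satisfies*

$$\big|Q_i(1|x)-\tfrac12-\tfrac\delta4f_x(i)\big|\le\eta\delta\quad\text{for every history }x. \tag{3}$$

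*Then $\mathsf{TV}\big(Q_i,\sum_a\nu_i(a)\widetilde P^a\big)\le2\varepsilon/5$.*

*Proof.* The mixture $P_i=\sum_a\nu_i(a)P^a$ has conditional probabilities $1/2+\delta f_x(i)/4\in[1/2,3/4]$. The chain rule and $\mathsf{KL}\le\chi^2$ give

$$\mathsf{KL}(Q_i\|P_i)\le6L\eta^2\delta^2\le6A(R+1)\eta^2.$$

Pinsker's inequality gives $\mathsf{TV}(Q_i,P_i)\le\varepsilon/5$. Hoeffding's inequality, applied to each residue class with threshold $1/2+\delta/8$, gives $\mathsf{TV}(P^a,\widetilde P^a)\le Ae^{-R/32}$. ∎

The tolerance $\eta$ does not depend on $\delta$. It therefore suffices to control each bit to first order.

### A.3 BOOTSTRAP SMC

Let $\gamma=1-1/N$, let $\zeta_N$ be as in (2), and set $\zeta_\infty=\infty$.

**Lemma 7.** *Let $(\theta_t)$ be constant for $t\ge K$, with $|\theta_t|\le\vartheta$. Define*

$$X_0=\sigma(\theta_0),\qquad X_{t+1}=\Phi_{\theta_{t+1}-\theta_t}\big(\mathrm{Bin}(N,X_t)/N\big).$$

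*As $\vartheta\to0$, $\mathbb E[X_K]=\frac12+\frac14\mathbb E[\theta_{\zeta_N}]+O(\vartheta^2)$, uniformly in $N$, $K$ and the sequence.*

*Proof.* Put $Y_t=\Phi_{-\theta_t}(X_t)$, so that $Y_0=1/2$ and $Y_{t+1}=\Phi_{-\theta_t}(\mathrm{Bin}(N,X_t)/N)$. Uniformly on $[0,1]$, we have $\Phi'_{-\theta}=1+O(|\theta|)$ and $\Phi''_{-\theta}=2\theta+O(\theta^2)$. Also $X_t(1-X_t)=(1+O(\vartheta))Y_t(1-Y_t)$. Taylor's theorem gives

$$\mathbb E[Y_{t+1}-Y_t\mid Y_t]=(\theta_t+O(\vartheta^2))\frac{Y_t(1-Y_t)}N,$$

$$\mathbb E[(Y_{t+1}-Y_t)^2\mid Y_t]=(1+O(\vartheta))\frac{Y_t(1-Y_t)}N.$$

Thus $H_t=\mathbb E[Y_t(1-Y_t)]$ satisfies $H_{t+1}=(\gamma+e_t/N)H_t$ with $e_t=O(\vartheta)$. Once $|e_t|\le1/2$, we have $\sum_tH_t\le N/2$. The identity

$$H_t-\gamma^t/4=N^{-1}\sum_{s<t}\gamma^{t-1-s}e_sH_s$$

shows that $\sup_t|H_t-\gamma^t/4|$ and $N^{-1}\sum_t|H_t-\gamma^t/4|$ are both $O(\vartheta)$. Hence

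$$\mathbb E[X_K]=\mathbb E[Y_K]+\theta_KH_K+O(\vartheta^2)=\frac12+\frac14\Big(\sum_{t<K}\theta_t\frac{\gamma^t}N+\theta_K\gamma^K\Big)+O(\vartheta^2).\qquad∎$$

**Lemma 8.** *Let $\Lambda'\ge2$. Suppose $f:\{1,2,\dots,\infty\}\to[0,1]$ satisfies $|f(N+1)-f(N)|\le\Lambda'/N$, and $f(N)=f(\infty)$ for $N\ge M$. There are an integer $C'=C'(\Lambda',\eta)$ and a sequence $(S_t)$, constant for $t\ge C'M$, with $S_0=S_1$, $|S_t|\le C'$ and*

$$|\mathbb E[S_{\zeta_N}]-f(N)|\le\eta\qquad(1\le N\le\infty).$$

*Proof.* If $S_t$ is the sum of the coefficients of a polynomial $P$ up to degree $t$, then $\mathbb E[S_{\zeta_N}]=P(\gamma)$. We build $P$ one scale at a time.

**Splitting into scales.** For $N\ge2$ put $v_N=-\log_2(-\ln\gamma)$. Then $v_2>1/2$ and $v_N\le\log_2N$. Since $-N\ln(1-1/N)$ decreases, $v_{N+1}-v_N\ge\log_2(1+1/N)\ge1/N$. Let $F$ interpolate the values $F(v_N)=f(N)$ linearly, with $F=f(1)$ on $(-\infty,0]$. It is $\Lambda'$-Lipschitz and constant beyond $\log_2M$.

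For $0\le j\le\lceil\log_2M\rceil$, define a continuous function on $[0,1]$ by

$$F_j\big(\exp(-2^{j+1-v})\big)=F(\min\{\max\{v,j\},j+1\})-F(j).$$

With $w_j=\gamma^{2^{j+1}}$, we have $f(N)=f(1)+\sum_jF_j(w_j)$ for all $1\le N\le\infty$.

**Approximating each scale.** Each $F_j$ vanishes on $[0,e^{-2}]$ and is constant on $[e^{-1},1]$. Hence $(F_j(w)-wF_j(1))/(w(1-w))$ is bounded and Lipschitz, with constants depending only on $\Lambda'$. Approximate it within $\eta$ by a Bernstein polynomial. We obtain polynomials $P_j$ with

$$|P_j(w)-F_j(w)|\le\eta\,w(1-w),$$

whose degrees and sums of absolute coefficients are at most some $d=d(\Lambda',\eta)$.

Set $P(\gamma)=f(1)+\sum_jP_j(\gamma^{2^{j+1}})$. Since $w_j(1-w_j)=w_j-w_{j+1}$, the errors telescope to at most $\eta$. The polynomial $P$ has degree at most $4dM$ and no linear term.

**Bounding the partial sums.** Scales with $2^{j+1}>t$ contribute nothing to $S_t$, because $P_j(0)=0$. Scales with $d2^{j+1}\le t$ contribute $P_j(1)=F(j+1)-F(j)$, and these terms telescope. At most $1+\log_2d$ other scales remain, each contributing at most $d$ in absolute value. ∎

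**Proof of Proposition 2.** For a law $P$ on prefixes of one length, define

$$\Pi(P)=\frac{\sum_uP(u)Z(u)\,\pi_\alpha(\cdot|u)}{\sum_uP(u)Z(u)}.$$

Let $\widehat P_t$ be the weighted empirical law after token $t$. Then $\Pi(\widehat P_0)=\pi_\alpha$ and $\mathbb E\,\Pi(\widehat P_T)=\mu_N$.

Given $\widehat P_{t-1}$, a draw from $\Pi(\widehat P_t)$ is an SIR step followed by an exact completion. The step has proposal $\widehat P_{t-1}\otimes q$ and weight $w=z_\alpha(y_{<t})Z(y_{1:t})$. Replacing it by a draw from its target gives $\Pi(\widehat P_{t-1})$.

Let $\bar w$ be the mean weight. By exchangeability and Jensen's inequality, the ratio of the SIR output law to its target is

$$\mathbb E\frac{N\bar w}{w+w^{(2)}+\dots+w^{(N)}}\ge\frac N{R_t+N-1}\ge1-\frac{R_t-1}N.$$

Step $t$ therefore contributes at most $(R_t-1)/N$ in TV. For a flat model, $R_t\le(1+\varepsilon)^2\le1+3\varepsilon$. ∎

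**Proof of Theorem 1.** Mix each $\nu_N$ with a fraction $\varepsilon/5$ of the uniform distribution, at a cost of $\varepsilon/5$ in TV. Each $\ln\nu_N(a)$ now changes by at most $5A\Lambda/(\varepsilon N)$ from $N$ to $N+1$. Every $f_x$ therefore satisfies Lemma 8 with $\Lambda'=10A\Lambda/\varepsilon$, whatever $\delta$ is. Let $S^x$ be the resulting sequence and put $K=C'M$.

**The tree.** There are $L$ stages of $K+G$ positions, followed by the answer. Given the earlier bits $x$, put $\theta_t=\delta S^x_t$ in stage $j$.

- Position $1$ draws $x_j\sim\mathrm{Ber}(\sigma(\theta_0))$ and has weight $1/\mathbb E_q[e^{x_j(\theta_K-\theta_0)}\mid x]$.
- Position $t\in\{2,\dots,K\}$ emits $0$ and has weight $e^{x_j(\theta_t-\theta_{t-1})}$.
- The last $G$ positions emit $0$ and have weight $1$.

Each stage has conditional mean weight $1$. The target law $Q_\infty$ of the bits thus has conditionals $\sigma(\theta_K)$. Define $Q_N(1|x)=\mathbb E[X_K]$ as in Lemma 7.

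By Lemmas 7 and 8, (3) holds for all $N\le\infty$ when $\delta$ is small. Every product of consecutive weights within a stage lies between $e^{-4C'\delta}$ and $e^{4C'\delta}$, and $z_1$ varies by $O(C'\delta)$ at each length. For small $\delta$, Lemma 5 therefore gives an $\varepsilon$-flat model with two fillers. This fixes $\delta$ and $L$ independently of $M$.

**Large particle counts.** At most $LK$ positions have $R_t>1$. For $N>N_1=15LK\ge M$, Proposition 2 gives $\mathsf{TV}(\mu_N,\pi_\alpha)\le\varepsilon/5$. For these $N$ we also have $\nu_N=\nu_\infty$.

**Small particle counts.** Trace ancestors backward through resamplings with equal weights. If $k\ge2$ particles have $k'$ distinct parents, then

$$\mathbb E[k']=N(1-\gamma^k)\le k-\binom k2\frac1N+\binom k3\frac1{N^2}\le k-\frac{k(k-1)}{3N}.$$

Convexity gives $\mathbb E[1/k']\ge1/k+1/(6N)$. The expected time to a common ancestor is therefore at most $6N$.

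Suppose all particles begin a stage with the same control prefix. The weighted share of $x_j=1$ then follows the chain of Lemma 7. At the end of the stage, the first particle has $x_j=1$ with probability $Q_N(1|x)$. All particles agree with it except with probability $6N/G$.

Take $G=\lceil30LN_1/\varepsilon\rceil$. Coupling the stages in order shows that the output bits are within $\varepsilon/5$ of $Q_N$ for every $N\le N_1$.

Lemmas 5 and 6 now give total error at most $4\varepsilon/5$ in both ranges. The length is $T=L(K+G)+1\le CM$. For the last assertion, replace a tail of the sequence by its limit at a cost of $\varepsilon/2$, and apply the first assertion with $\Lambda=M$ and tolerance $\varepsilon/2$. ∎

### A.4 A MODEL WITH FAULTS

A pair of continuous functions $(U,W)$ is *admissible* if:

- for some $K>0$, the function $U$ on $[0,\infty)$ is piecewise linear with nonzero slopes on $[0,K]$, vanishes on $[K,\infty)$, and has $U(0)\ne0$;
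- the function $W$ on $\mathbb R$ vanishes near $-\infty$ and is constant near $+\infty$.

The function $U$ will control Power-SMC. The function $W$ will control MH and the target. Fix $L$, $\delta$ and an admissible pair $(U_x,W_x)$ for each history $x$. Let $h,\xi>0$ be small and put $D=\lceil3h^{-1}\ln(1/h)\rceil$.

**Rounds.** A *round* consists of $B$ positions. Only its first control symbol can be random. Only its second position has a nontrivial weight, which may depend on that symbol. In effect, the samplers draw a symbol, apply its weight, and then check the ESS or make $n$ updates.

The first $D$ rounds are deterministic with weight $1$. For small $h$ they contain the whole exponent ramp, which then has no effect. Each of the next $(L+1)D$ rounds independently emits a *fault* with probability $h$. Such a round has weight $\xi$ if it or an earlier round contains a fault. A final round of weight $1$ emits the answer.

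**Stages.** It remains to specify the bits and the fault-free weights. Rounds $D+1,\dots,2D$ have weight $1$. Stage $j\le L$ consists of the rounds $s_j+r$, where $s_j=(j+1)D+1$ and $0\le r<D$. We call $r$ the *lag*. Given the earlier bits $x$, put

$$\theta_r=\delta U_x(hr)+\delta W_x(h(r-r_j)),$$

with $r_j$ defined below. Lag $0$ draws $x_j\sim\mathrm{Ber}(\sigma(\theta_0))$ independently of the faults and has weight $1/\mathbb E_q[e^{x_j(\theta_{D-1}-\theta_0)}\mid x]$. Lag $r\ge1$ has weight $e^{x_j(\theta_r-\theta_{r-1})}$.

**The offset.** Consider an MH update in round $k$. Its first regenerated control symbol belongs to any given round $2,\dots,k$ with probability $1/k$, and to round $1$ with probability $1/(kB)$. The probability that an update at lag $r$ regenerates $x_j$ and draws no fault is therefore

$$\varrho_j(r)=\frac{c_j(1-h)^r}{s_j+r},\qquad c_j=\frac{1+o(1)}h\quad(h\to0).$$

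Let $r_j$ be the first lag with $\varrho_j(r)\le h$. Then $hr_j\sim\ln(1/h)$, and

$$\varrho_j(r_j+r)=(1+o(1))he^{-hr}\ \text{ for bounded }hr,\qquad\varrho_j(r_j+r)\le h(1-h)^r\ \text{ for }r\ge0. \tag{4}$$

For small $h$ we have $\theta_0=\delta U_x(0)$ and $\theta_{D-1}=\delta W_x(\infty)$. The two terms of $\theta_r$ have disjoint supports.

**Lemma 9.** *Let $\delta$ be small in terms of $M$ and the suprema of $|U_x|$ and $|W_x|$. Let $\xi\to0$ and then $h\to0$. For every index $i$ of Theorem 3, the output is fault-free with probability tending to $1$, and its bits converge in law to some $Q_i$. The conditional $Q_i(1|x)$ depends only on $i$, $\delta$ and $(U,W)=(U_x,W_x)$. For a fixed pair, as $\delta\to0$,*

$$Q_i(1|x)=\frac12+o(\delta)+\frac\delta4\times\begin{cases}\mathbb E[U(\zeta^{\rm S}_N)]&\text{for Power-SMC},\\ \mathbb E[W(\zeta^{\rm M}_n)]&\text{for MH-MCMC},\\ W(\infty)&\text{for the target}.\end{cases}$$

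*The laws of $\zeta^{\rm S}_N$ and $\zeta^{\rm M}_n$ are given in (6) and (7) and do not depend on the pair.*

The statement for the target is immediate. As $\xi\to0$, the target concentrates on fault-free strings. The normalization of each stage then gives the conditional $\sigma(\delta W_x(\infty))$. The next two subsections treat the samplers.

### A.5 THE COMMITMENT TIME OF POWER-SMC

Call a particle *live* if it has no fault, and put $m=\lfloor N/2\rfloor$.

**Removing $\xi$.** Adding sufficiently small positive weights to a nonzero weight vector cannot decrease its ESS. A strict inequality $\mathrm{ESS}<N/2$ is also preserved. Thus, for small $\xi$, resampling decisions agree with those made when faulty particles have weight zero. Both resampling laws are continuous in the weights. For fixed $h$ there are finitely many runs, so we may set $\xi=0$ on runs that always have a live particle.

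The probability that two particles ever fault in the same round is $O(N^2h^2LD)=o(1)$. Outside this event, particles die one at a time. At least $\lceil N/2\rceil\ge2$ particles are live after each check, so the population never dies out. On bounded intervals of time $t=hr$, the deaths converge to independent deaths at rate $1$.

**Pure populations.** A population is *pure* if its live particles have the same control prefix. Their weights are then equal, and the ESS is the live count $k$. Purity persists until the next bit is drawn. In continuous time, $k$ cycles through $N,N-1,\dots,\lceil N/2\rceil$. Its law converges from any start to the stationary law $\omega(k)\propto1/k$.

**One stage.** Start from a pure population with $k\sim\omega$, and call the new bit the *type*. The ratio of the weights of the two types at time $t$ is $e^{\delta(U(t)-U(t'))}$. Here $t'$ is the last resampling time in the stage, or $0$ if there is none.

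For small $\delta$, the ESS of $k$ live particles lies in $(k-\frac12,k]$. It equals $k$ only if their weights are equal. Suppose both types are live and $t'<K$. By admissibility, their weights differ almost surely at each death time. Resampling therefore occurs exactly when the live count reaches $m$. If $N=2m$ and the stage starts with $k=m$, resampling occurs immediately, since the initial slope of $U$ is nonzero.

This description holds until only one type remains or a resampling occurs after time $K$. From then on the live weights are equal. The fraction of type $1$ is then a martingale under both deaths and resampling, whenever resampling occurs. Each death changes it by at least $N^{-2}$ while both types are live, so it reaches $0$ or $1$ in finite time. Define $Q_i(1|x)$ as the probability that it reaches $1$.

As $h\to0$, the discrete stage converges to this process on bounded time intervals. With probability tending to $1$, the population is thus pure before $W$ becomes nonzero, and $W$ has no effect. The remaining duration tends to infinity. Hence the live count at the end of the stage has limiting law $\omega$, independently of the bits. Rounds $D+1,\dots,2D$ supply this law for the first stage. Induction over the stages proves convergence to $Q_i$.

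**The first-order term.** By the martingale property, we may compute $Q_i(1|x)$ as if resampling always occurred at live count $m$. Let $t_1<t_2<\cdots$ be these resampling times, and put $t_0=0$. They are independent of the types, and each set of $m$ survivors is uniformly chosen.

Let $X_l$ be the fraction of type $1$ among the survivors at $t_l$, and put $\Delta_l=U(t_l)-U(t_{l-1})$. Given the times and the past, $X_{l+1}$ has mean $\Phi_{\delta\Delta_l}(X_l)$. Therefore

$$Q_i(1|x)=\sigma(\delta U(0))+\sum_{l\ge1}\mathbb E[\Phi_{\delta\Delta_l}(X_l)-X_l].$$

The $l$th summand is at most $\delta\|U\|_\infty\mathbb P(t_{l-1}<K)$ in absolute value, and these probabilities are summable. Dominated convergence and continuity of the resampling law give

$$Q_i(1|x)=\frac12+\delta\Big(\frac{U(0)}4+\sum_{l\ge1}\mathbb E[\Delta_l]\,\mathbb E_0[X_l(1-X_l)]\Big)+o(\delta), \tag{5}$$

where $\mathbb E_0$ refers to equal weights.

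Let $\gamma_N$ be the probability that two uniformly chosen distinct offspring of $m$ equally weighted parents have different parents. For multinomial resampling, $\gamma_N=1-1/m$. Systematic resampling gives every parent two offspring and, when $N$ is odd, gives one more to a uniformly chosen parent. In that case

$$\gamma_{2m}=\frac{2m-2}{2m-1},\qquad\gamma_{2m+1}=\frac{2(m^2-1)}{m(2m+1)}.$$

For both schemes, the offspring counts are exchangeable and independent of the types. Tracing two survivors backward gives $\mathbb E_0[X_l(1-X_l)]=\frac14(1-\frac1m)\gamma_N^{l-1}$. Define

$$\zeta^{\rm S}_N=t_J,\qquad\mathbb P(J\ge l)=(1-1/m)\gamma_N^{l-1}\quad(l\ge1), \tag{6}$$

with $J\ge0$ independent of the times. The bracket in (5) equals $\frac14\mathbb E[U(\zeta^{\rm S}_N)]$. This proves Lemma 9 for Power-SMC. ∎

### A.6 THE COMMITMENT TIME OF MH-MCMC

For fixed $h$, the acceptance probabilities converge as $\xi\to0$. The limiting rule compares the first faults of the two strings, with no fault counted as a fault at infinity. It accepts a later first fault and rejects an earlier one. In case of equality it uses the remaining weights. All cut positions and fault flags can be drawn in advance, independently of the state.

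**Faults are repaired quickly.** A fault-free state can become faulty only through an extension, say in round $e$. Its first fault never moves earlier. Put $\ell=\lceil h^{-1/4}\rceil$.

In each of the rounds $e,\dots,e+\ell$, an update removes all faults if regeneration starts in $(e-1/h,e]$ and draws no fault. This has probability at least $c/\ln(1/h)$, where $c>0$ depends on $L$. Some faulty spell therefore lasts more than $\ell$ rounds with probability at most

$$(L+1)D\,\big(1-c/\ln(1/h)\big)^\ell=o(1).$$

Exclude this event. A faulty state in round $k$ now requires an extension fault in one of the rounds $k-\ell,\dots,k$. That has probability at most $(\ell+1)h=o(1)$. In particular, the output is fault-free with probability tending to $1$.

**Old bits are not revised.** Call an update in round $k$ *eligible for $x_j$* if it regenerates $x_j$ and draws no fault before round $k-\ell$. Only eligible updates can change $x_j$. At lag $r$, eligibility has probability at most $(1-h)^{-\ell-1}\varrho_j(r)=(1+o(1))\varrho_j(r)$.

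Since $(1-h)^D\le h^3$, the expected number of eligible updates at lags $r\ge D$ is $O(nh^2)$. With probability tending to $1$, no update is eligible for a bit after its stage ends.

**The last revisions.** Fix $H>0$. By (4), the expected number of eligible updates at lags $r\ge r_j-H/h$ is bounded as $h\to0$. Given that an update is eligible, it draws a fault with probability $o(1)$. It follows a recent extension fault with probability $o(1)$ as well.

With probability tending to $1$, all these updates therefore compare two fault-free control strings that can differ only in $x_j$. By (4) and independence, their times $t=h(r-r_j)$ converge to a Poisson process of intensity $ne^{-t}\,dt$ on $[-H,\infty)$.

At such a time, $x_j$ undergoes a two-state MH step with proposal $\mathrm{Ber}(\sigma(\theta_0))$ and target $\mathrm{Ber}(\sigma(\delta W(t)))$. The step maps $b=\mathbb P(x_j=1)$ to

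$$\sigma(\delta W(t))+\beta\,\big(b-\sigma(\delta W(t))\big).$$

With $\Delta=\delta W(t)-\theta_0=O(\delta)$, the contraction factor is

$$\beta=1-\sigma(\theta_0)\min\{1,e^\Delta\}-(1-\sigma(\theta_0))\min\{1,e^{-\Delta}\}\in[0,|\Delta|].$$

As $H\to\infty$, the number of steps tends to infinity and the initial value is forgotten. The limiting probability defines $Q_i(1|x)$. Different stages use independent randomness, so the bits converge to $Q_i$.

After the second-to-last step, $b=1/2+O(\delta)$. After the last step, at time $\zeta^{\rm M}_n$, we thus have $b=\sigma(\delta W(\zeta^{\rm M}_n))+O(\delta^2)$. The last point of the Poisson process satisfies

$$\mathbb P(\zeta^{\rm M}_n\le t)=\exp(-ne^{-t}). \tag{7}$$

This completes the proof of Lemma 9. ∎

### A.7 SETTING THE BIASES SEPARATELY

**Lemma 10.** *For either resampling scheme, the laws of $\zeta^{\rm S}_3,\dots,\zeta^{\rm S}_M$ are linearly independent. So are the laws of $\zeta^{\rm M}_1,\dots,\zeta^{\rm M}_M$ together with the point mass at $+\infty$.*

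*Proof.* The distribution functions in (7) are distinct powers of $\exp(-e^{-t})$, which proves the second claim. For the first, $\zeta^{\rm S}_3=0$. We show that each other law has a transform with a pole of its own.

**The poles.** Let $N\ge4$, so $m\ge2$, and put

$$\Psi_N(\lambda)=\gamma_N^{-1}\prod_{k=m+1}^N(1-\lambda/k).$$

Each interval between resamplings is a sum of independent exponentials with rates $m+1,\dots,N$. For $\lambda\le0$, (6) gives

$$\mathbb E[e^{\lambda\zeta^{\rm S}_N}]=\frac1m+\Big(1-\frac1m\Big)\frac{(1-\gamma_N)\,\mathbb E[e^{\lambda t_1}]}{1-1/\Psi_N(\lambda)}.$$

This is a rational function. The factor $\mathbb E[e^{\lambda t_1}]$ is finite and positive on $[0,2]$, because all the rates are at least $3$.

The function $\Psi_N$ is positive and strictly decreasing on $[0,2]$, with $\Psi_N(0)>1$. At $\lambda=2/(m-1)$,

$$\prod_{k=m+1}^N(1-\lambda/k)^{-1}>1+\frac\lambda2=\frac m{m-1}\ge\frac1{\gamma_N}.$$

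The transform therefore has exactly one pole in $[0,2]$. It is the root $\lambda_N\in(0,2/(m-1))$ of $\Psi_N=1$.

**Two ratios.** Direct calculation gives

$$u_m:=\frac{\Psi_{2m+1}}{\Psi_{2m}}=\frac{2m+1-\lambda}{2m+1-\iota/m},\qquad v_m:=\frac{\Psi_{2m+2}}{\Psi_{2m+1}}=\Big(1-\frac1{m^2}\Big)\Big(1+\frac\lambda{2(m+1-\lambda)}\Big),$$

where $\iota=0$ for multinomial and $\iota=1$ for systematic resampling.

**Different values of $m$.** For $0<\lambda\le2/m$, both $\ln u_m$ and $\ln u_{m+1}$ are at most $(1/m-\lambda)_+/(2m)$. Also $\ln v_m<\lambda/(2m)-1/m^2$. For $N\in\{2m,2m+1\}$ and $N'\in\{2m+2,2m+3\}$, it follows that

$$\ln\frac{\Psi_{N'}}{\Psi_N}<\frac\lambda{2m}-\frac1{m^2}+\frac{(1/m-\lambda)_+}m\le0.$$

Taking $\lambda=\lambda_{N'}<2/m$ gives $\Psi_N(\lambda_{N'})>1$. Hence $\lambda_{N'}<\lambda_N$.

**The same value of $m$.** If $\lambda_{2m}=\lambda_{2m+1}$, then $u_m=1$ at this point. This forces $\iota=1$ and $\lambda=1/m$. The equation $\Psi_{2m}(1/m)=1$ reads

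$$(2m-1)\prod_{k=m+1}^{2m}(km-1)=(2m-2)\prod_{k=m+1}^{2m}km.$$

The left side is coprime to $m$ and the right side is divisible by $m$, a contradiction.

All the $\lambda_N$ are thus distinct. In a vanishing linear combination of the laws, the pole at $\lambda_N$ forces its coefficient to be zero for each $N\ge4$. The coefficient for $N=3$ is then zero as well. ∎

**Proof of Theorem 3.** Let $I$ be the finite index set of the theorem. By Lemma 10, the linear map $U\mapsto(\mathbb E[U(\zeta^{\rm S}_N)])_{3\le N\le M}$ is onto when $U$ ranges over continuous functions of compact support. The same holds for

$$W\mapsto\big((\mathbb E[W(\zeta^{\rm M}_n)])_{1\le n\le M},\,W(\infty)\big)$$

on admissible $W$. Admissible functions $U$ are uniformly dense among continuous functions of compact support.

By compactness, there is a finite family of admissible pairs whose vectors in Lemma 9 approximate every $f\in[0,1]^I$ within $\eta$ in each coordinate. Choose $\delta$ small enough that Lemma 9 applies and its remainders are at most $\eta\delta/2$ throughout this family. This fixes $L$ and the functions $f_x$.

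Assign to each history $x$ a pair that approximates $f_x$. Then (3) holds for every $i\in I$. Choose $h$ and then $\xi$ so that every output is within $\varepsilon/5$ of the law of a fault-free control string with bits drawn from $Q_i$. Apply Lemmas 5 and 6, taking $\Gamma_a$ to be the image of $\widetilde P^a$ under the common kernel. ∎

**Proof of Corollary 4.** Use four answers, of which the first two are correct. Set $\nu_\infty=(a_\infty,0,1-a_\infty,0)$. Since $1-d_i\le1-|a_i-a_\infty|$, we can write $1-d_i=b_i+b_i'$ with

$$0\le b_i\le\min\{a_i,a_\infty\},\qquad0\le b_i'\le\min\{1-a_i,1-a_\infty\}.$$

The distribution $\nu_i=(b_i,\,a_i-b_i,\,b_i',\,1-a_i-b_i')$ has accuracy $a_i$ and TV distance $d_i$ from $\nu_\infty$. Apply Theorem 3, or Theorem 1 when $d_N\to0$, with tolerance $\min\{\varepsilon,1\}/2$, and use (1). ∎
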